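\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\sZ}{\tilde Z}
\newcommand{\er}{\mathrm{er}}
\newcommand{\her}{\widehat{\mathrm{er}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eCMI}{\mathrm{eCMI}}

\title{Evaluated CMI does not always certify the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke and Wang \cite{HW26} showed that in realizable classification, binary or multiclass, the minimax error rate can be recovered from the evaluated Conditional Mutual Information (eCMI) of a suitable learner. We show that this fails, for every learner, once either realizability or the classification loss is given up.

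In agnostic multiclass classification the failure is polynomial. For every large $n$ there is a finite class that is learnable with excess error $O(\log n/\sqrt n)$, while no bound in terms of training error and eCMI certifies a worst-case excess error below $n^{-1/3}/100$. In the realizable case with a general $\{0,1\}$-valued loss, we construct a problem with error rate $O(d/n)$ on which such bounds certify only $\Omega(d\log(n/d)/n)$. This second gap is the largest possible.
\end{abstract}

\tableofcontents

\section{Introduction}

A learning algorithm receives $n$ independent examples from an unknown distribution and tries to compete with the best member of a class $\Hc$. The smallest expected excess error that can be guaranteed for all distributions is the minimax rate. For binary classification this rate is governed by the VC-dimension.

For multiclass classification two parameters appear. The Daniely--Shalev-Shwartz dimension $d_{DS}$ characterizes learnability \cite{DS14,BCDMY22}. The Natarajan dimension $d_N$, which can be much smaller, determines the cost of noise: up to logarithmic factors, the agnostic rate is $d_{DS}/n+\sqrt{d_N/n}$ \cite{CEH25,Pab26}.

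\paragraph{Generalization with Mutual Information.}
The generalization error of a learner can be bounded by the mutual information between its input and its output \cite{RZ16,XR17}. A natural test of such a bound is whether some learner makes it attain the minimax rate. Input-output mutual information fails this test already for thresholds \cite{BMN18,LM20}.

\paragraph{Conditional Mutual Information and Related Work.}
Steinke and Zakynthinou \cite{SZ20} hide the training sample in a supersample of twice the size. Their CMI measures what the output reveals about which half was used. Their evaluated CMI is smaller, since it counts only what the losses on the supersample reveal.

Haghifam, Dziugaite, Moran and Roy \cite{HDMR21} asked for which problems this framework recovers minimax rates. They showed that a leave-one-out bound of order $1/n$ gives eCMI of order $\log n$. Hanneke and Wang \cite{HW26} removed the logarithm for classification. From any learner with realizable error rate $R(m)$, they build a majority vote with eCMI $O(nR(n/5))$ and training error $O(R(n/5))$. Their reduction also covers multiclass problems. This raises the question whether eCMI is minimax optimal for every problem with a $\{0,1\}$-valued loss.

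Several limitations of information-theoretic bounds are known for real-valued losses in convex optimization \cite{HRT23,Liv23,ADH24}; see also \cite{Yue26}. It is also known that proper learners cannot always have bounded eCMI \cite{HDMR21}, but there the error rate of proper learning is itself too large. To our knowledge, no classification problem was known on which eCMI misses the achievable rate for all learners.

\paragraph{Main Result.}
We answer the question negatively in two settings.

Theorem~\ref{thm:main} concerns standard agnostic multiclass classification, with arbitrary randomized improper learners. For a class with $d_N=1$ and $d_{DS}=d$, excess error below $\varepsilon$ forces eCMI $\Omega(d^2/(n\varepsilon))$. Consequently no eCMI bound certifies a rate better than order $(d/n)^{2/3}$, although $O(d/n+\log n/\sqrt n)$ is achievable. For $d=\lceil\sqrt n\rceil$, these rates are $n^{-1/3}$ and $n^{-1/2}\log n$.

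Theorem~\ref{thm:general} concerns realizable learning with a general $\{0,1\}$-valued loss. Here the logarithm of \cite{HDMR21} is necessary, so the reduction of \cite{HW26} does not extend to all such losses.

These theorems do not settle the conjecture that binary VC classes have realizable learners with (non-evaluated) CMI $O(d)$.

\paragraph{Overview of Techniques.}
For Theorem~\ref{thm:main} we use $d$ rare points, none of whose labels can be inferred from the others. A learner must often err on such a point when its mass is zero, and should be right when its mass is large. The error probability therefore varies with the mass, and we show that this variation costs information. Random frequencies were used to study memorization by Feldman \cite{Fel20}, and differentiating in a parameter of the distribution is familiar from fingerprinting \cite{DSS15}. We then add one noisy point. It makes learning no harder, but it forces every valid bound to charge the square root of the information.

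For Theorem~\ref{thm:general} we design outputs whose errors serve as addresses. The location of an error identifies a set of examples that the learner must have seen.

\section{Preliminaries}

A learning problem consists of an example space $\mathcal Z$, an output space $\mathcal W$, a loss $\ell:\mathcal W\times\mathcal Z\to\{0,1\}$ and a class $\Hc\subseteq\mathcal W$. A learner is a randomized map $A:\mathcal Z^n\to\mathcal W$. For a distribution $\D$, let $\opt_\D=\inf_{h\in\Hc}\E_{z\sim\D}\,\ell(h,z)$. We call $\D$ realizable if some $h\in\Hc$ has zero loss almost surely.

In multiclass classification, $\mathcal Z=\mathcal X\times\mathcal Y$, the space $\mathcal W$ contains all functions $\mathcal X\to\mathcal Y$, and $\ell(f,(x,y))=\mathbf 1[f(x)\ne y]$.

\subsection{Evaluated CMI}

\begin{definition}[\cite{SZ20}]
Let $\sZ\sim\D^{2n}$. Independently for each $k\in[n]$, let $\sigma(k)$ be uniform on $\{k,k+n\}$. The training sample is $S=(\sZ_{\sigma(k)})_{k\le n}$, and the other $n$ examples form the ghost sample. Let $L=(\ell(A(S),\sZ_k))_{k\le 2n}$. Then
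\[
\eCMI_\D(A)=I(L;\sigma\mid\sZ).
\]
\end{definition}

Our lower bounds on this quantity also hold for its supremum over supersamples.

\subsection{Generalization from eCMI}

Write $\er_\D(A)$ for the expected population error of $A(S)$, and $\her_\D(A)$ for its expected training error. We consider all generalization bounds of the usual form at once.

\begin{definition}
Fix $n$. A \emph{valid bound} is a function $\Psi(r,I)$, nondecreasing in both arguments, such that
\[
\er_\D(A)\le\Psi\big(\her_\D(A),\eCMI_\D(A)\big)
\]
for every learning problem, learner and distribution.
\end{definition}

Examples are $r+\sqrt{2I/n}$ \cite{SZ20}, the bound $2r+3I/n$ used in \cite{HW26}, and the binary relative entropy bound of \cite{HD22}.

\subsection{Natarajan and DS dimensions}

A class has Natarajan dimension at most one if there are no distinct points $x,x'$ and labels $a\ne b$, $a'\ne b'$ such that every pair in $\{a,b\}\times\{a',b'\}$ occurs as $(h(x),h(x'))$.

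A $d$-dimensional \emph{pseudo-cube} is a finite nonempty set $Q\subseteq\mathcal Y^d$ in which, for every $h\in Q$ and $i\in[d]$, some member of $Q$ differs from $h$ exactly at $i$. The DS dimension of a class is the largest $d$ such that its restriction to some $d$ points contains a pseudo-cube.

We use the following result of Brukhim, Carmon, Dinur, Moran and Yehudayoff, which rests on a construction of Januszkiewicz and \'Swi\c atkowski.

\begin{theorem}[\cite{BCDMY22}]\label{thm:cube}
For every $d\ge1$ there is a $d$-dimensional pseudo-cube of Natarajan dimension one.
\end{theorem}

\subsection{Our Contributions}

\begin{theorem}\label{thm:main}
For every $d\ge1$ there is a finite multiclass class $\Hc$ with $d_N=1$ and $d_{DS}=d$ such that the following hold for all $n\ge\max\{d,2^{17}\}$.
\begin{enumerate}
\item[(i)] Some learner has $\er_\D(A)-\opt_\D=O(d/n+\log n/\sqrt n)$ for every $\D$.
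\item[(ii)] For every learner $A$ and every $\varepsilon\in(0,1/96]$, some $\D$ satisfies
\[
\er_\D(A)-\opt_\D\ge\varepsilon
\qquad\text{or}\qquad
\eCMI_\D(A)\ge\frac{d^2}{6144\,n\varepsilon}.
\]
\item[(iii)] For every learner $A$ there is a $\D$ on which every valid bound satisfies
\[
\Psi\big(\her_\D(A),\eCMI_\D(A)\big)-\opt_\D\ge\frac1{100}\Big(\frac dn\Big)^{2/3}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:general}
There is a universal constant $C$ such that, for all $d\ge1$ and $n\ge Cd$, some finite learning problem has the following properties.
\begin{enumerate}
\item[(i)] For every sample size $m$, some learner has zero training error and expected error at most $2d/(m+1)$ on every realizable distribution.
\item[(ii)] For every learner $A$ with $n$ examples, some realizable $\D$ satisfies
\[
\eCMI_\D(A)+n\,\her_\D(A)\ge\frac{d\ln(n/d)}{3000}.
\]
On this distribution every valid bound is $\Omega(d\log(n/d)/n)$.
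\end{enumerate}
Conversely, every problem satisfying (i) has a learner with $\eCMI_\D(A)+n\,\her_\D(A)=O(d\log(n/d))$ for all realizable $\D$.
\end{theorem}

\subsection{Notation}

Information and entropy are measured in nats. We write $|L|$ for the number of ones in a binary vector $L$. All constants in asymptotic notation are universal.

\section{Our Approach}

Sections 3 to 7 prove Theorem~\ref{thm:main}. Section~\ref{sec:general} proves Theorem~\ref{thm:general}.

\subsection{A class with rare points}

Let $Q$ be the pseudo-cube of Theorem~\ref{thm:cube}, over a finite label set containing $0$ and $1$. Put $\mathcal X=\{0,1,\dots,d\}$, and obtain $\Hc$ by extending every $h\in Q$ with $h(0)=0$. Then $d_N=1$ and $d_{DS}=d$.

For $h\in\Hc$ and $p\in[0,\frac1{4d}]^d$, define a distribution $\D_{h,p}$ by
\[
\D_{h,p}(i,h(i))=p_i\quad(i\in[d]),\qquad
\D_{h,p}(0,1)=\tfrac14,\qquad
\D_{h,p}(0,0)=p_0:=\tfrac34-\sum_{i=1}^dp_i.
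\]
Note that $p_0\ge\frac12$ and that the optimal error is $\frac14$.

Fix a learner $A$, and let
\[
e_i(h,p)=\Pb_{S\sim\D_{h,p}^n}\big(A(S)(i)\ne h(i)\big).
\]
This is a polynomial in $p$. Every classifier has error at least $\frac14$ from the point $0$ alone, so
\begin{equation}\label{eq:excess}
\er_{\D_{h,p}}(A)-\tfrac14\ \ge\ \sum_{i=1}^d p_i\,e_i(h,p).
\end{equation}

\subsection{Proof Overview}

\paragraph{Information at the rare points.}
Suppose the masses $p_i$ range up to $K/n$. An accurate learner must lower $e_i$ by a constant over this range. We show that this costs information of order $1/K$ for each point. The masses are drawn independently, so that the learner cannot make one decision for all points together. Hence either the excess error is of order $Kd/n$, or the eCMI is of order $d/K$.

\paragraph{The noisy point.}
The training error is essentially at least $\frac14$. At this training error, information $I$ is compatible with a generalization gap of order $\sqrt{I/n}$, so a valid bound must allow for such a gap. The larger of $Kd/n$ and $\sqrt{d/(Kn)}$ is always at least $(d/n)^{2/3}$.

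\paragraph{The achievable rate.}
Half of the sample reveals the useful labels, except on mass $O(d/n)$. Since $d_N=1$, there are only $\exp(O(\log^2n))$ relevant ways to choose among the revealed labels. The other half of the sample makes this choice.

\section{Reduction to derivatives of the error probabilities}

Throughout, $p_0$ is treated as a function of $p_1,\dots,p_d$.

\begin{lemma}\label{lem:fisher}
For every $h$ and $p$,
\[
\eCMI_{\D_{h,p}}(A)\ge\frac1{2n}\sum_{i=1}^dp_i\Big(\frac{\partial e_i}{\partial p_i}(h,p)\Big)^2.
\]
\end{lemma}

\begin{proof}
Let $a_{ik}$ be the probability that $A(S)(i)\ne h(i)$ when the $k$-th training example is fixed to $(i,h(i))$ and the others are drawn from $\D_{h,p}$. Define $b_{ik}$ in the same way, with the $k$-th example fixed to $(0,0)$. Increasing $p_i$ moves mass from $(0,0)$ to $(i,h(i))$. The product rule therefore gives
\begin{equation}\label{eq:derivative}
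\frac{\partial e_i}{\partial p_i}=\sum_{k=1}^n(a_{ik}-b_{ik}).
\end{equation}

Fix $k$. If the pair $(\sZ_k,\sZ_{k+n})$ consists of $(i,h(i))$ and $(0,0)$ in either order, with $i\in[d]$, set $T=i$. In this case let $B$ indicate that $(i,h(i))$ is the training member of the pair, and let $Y$ be the loss on that example. Otherwise set $T=0$, $B=\mathbf1[\sigma(k)=k]$ and $Y=0$.

The bit $B$ is uniform and independent of $\sZ$, and given $\sZ$ it is equivalent to $\sigma(k)$. The pair $(Y,T)$ is a function of $(L,\sZ)$. Hence
\[
I(L;\sigma(k)\mid\sZ)=I(L,\sZ;B)\ge I(Y,T;B)=I(Y;B\mid T).
\]
For $i\in[d]$ we have $\Pb(T=i)=2p_ip_0\ge p_i$. Given $T=i$, the mean of $Y$ is $a_{ik}$ if $B=1$ and $b_{ik}$ if $B=0$. By Pinsker's inequality, $I(Y;B\mid T=i)\ge(a_{ik}-b_{ik})^2/2$.

The coordinates of $\sigma$ are independent given $\sZ$, so
\[
I(L;\sigma\mid\sZ)\ge\sum_{k=1}^nI(L;\sigma(k)\mid\sZ)
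\ge\frac12\sum_{i=1}^dp_i\sum_{k=1}^n(a_{ik}-b_{ik})^2.
\]
The claim follows from \eqref{eq:derivative} and the Cauchy--Schwarz inequality.
\end{proof}

\section{Tradeoff between excess error and eCMI}

\begin{lemma}\label{lem:tradeoff}
For every $\varepsilon\in(0,1/96]$ there is a distribution $\D=\D_{h,p}$ with $\er_\D(A)-\frac14\ge\varepsilon$ or $\eCMI_\D(A)\ge d^2/(6144\,n\varepsilon)$.
\end{lemma}

\begin{proof}
Put $P=24\varepsilon/d\le\frac1{4d}$. Draw $h$ uniformly from $\Hc$. Independently draw $u_1,\dots,u_d$ uniformly from $[0,1]$, and set $p_i=Pu_i^2$. Let $\Delta$ and $I$ be the excess error and the eCMI of $A$ on the resulting distribution. Define the polynomial
\[
g_i(u)=\E[e_i(h,p)\mid u_i=u].
\]

When $p_i=0$, the law of the sample depends on $h$ only through its values outside $i$. Given those values, $h(i)$ is uniform on at least two labels, because $Q$ is a pseudo-cube. Thus $g_i(0)\ge\frac12$.

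We have $g_i'(u)=2Pu\,\E[\partial e_i/\partial p_i\mid u_i=u]$. By Jensen's inequality,
\[
\E\Big[p_i\Big(\frac{\partial e_i}{\partial p_i}\Big)^2\Big]\ge\frac1{4P}\int_0^1g_i'(u)^2\,du.
\]
Lemma~\ref{lem:fisher} and \eqref{eq:excess} now give
\[
\E I\ge\frac1{8nP}\sum_{i=1}^d\int_0^1g_i'(u)^2\,du,
\qquad
\E\Delta\ge P\sum_{i=1}^d\int_0^1u^2g_i(u)\,du.
\]

Fix $i$. If $\int_0^1(g_i')^2\ge\frac1{16}$, then $i$ contributes at least $1/(128nP)$ to the first bound. Otherwise, the Cauchy--Schwarz inequality gives $|g_i(u)-g_i(0)|\le\frac14$ for every $u$. Then $g_i\ge\frac14$, and $i$ contributes at least $P/12$ to the second bound. Summing over $i$,
\[
\E\Big[\frac{12}{P}\,\Delta+128\,nP\,I\Big]\ge d.
\]
So for some $(h,p)$, one of the two terms is at least $d/2$. This means $\Delta\ge dP/24=\varepsilon$, or $I\ge d/(256nP)=d^2/(6144\,n\varepsilon)$.
\end{proof}

\section{Lower bounds on a valid bound}

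\begin{lemma}\label{lem:floor}
Every valid bound satisfies the following.
\begin{enumerate}
\item[(a)] $\Psi(r,16n\gamma^2)\ge r+\gamma$ for $r\in[\frac18,\frac14]$ and $\gamma\in[0,\frac14]$.
\item[(b)] $\Psi(r,I)\ge\max\{r,\min\{1,I/(2n)\}\}$ for $r\in[0,1]$ and $I\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the points be uniform on $[N]$, all with label $0$. The learner outputs a function $f$ with independent binary values. It sets $f(x)=1$ with probability $r$ at training points, and with probability $q=r+\gamma$ elsewhere. Its expected training error is $r$, and its expected error is at least $r+\gamma(1-n/N)$.

Let $\nu$ be the law of $N$ independent Bernoulli$(q)$ bits. Given $S$, the law of $f$ differs from $\nu$ in at most $n$ coordinates. Bounding relative entropy by the $\chi^2$-divergence in each of them gives
\[
\eCMI\le I(f;\sigma\mid\sZ)\le I(f;S)\le\E\,\mathrm{KL}(P_{f\mid S}\,\|\,\nu)
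\le\frac{n\gamma^2}{q(1-q)}\le16n\gamma^2.
\]
Apply validity and monotonicity, and let $N\to\infty$.

(b) A constant classifier with error $r$ has zero eCMI, so $\Psi(r,0)\ge r$.

Next let $\rho=\min\{1,I/(2n)\}$. Spread mass $\rho$ uniformly on $[N]$, put the rest on one further point, and label everything $0$. The learner predicts $1$ exactly on the unseen points of $[N]$. Its training error is zero, and its error is at least $\rho(1-n/N)$. Given $\sZ$, its loss vector is determined by $\sigma(k)$ for those pairs $k$ that contain a point of $[N]$. Hence its eCMI is at most $2n\rho\ln2\le I$. Letting $N\to\infty$ gives $\Psi(0,I)\ge\rho$. Monotonicity completes the proof.
\end{proof}

\section{Achievable excess error and Proof of the Main Theorem}

Up to logarithmic factors, the next lemma follows from \cite{CEH25,Pab26}. We include a direct proof. It combines the label menus of \cite{BCDMY22,CEH25} with the halving argument used for partial classes in \cite{AHHM21}.

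\begin{lemma}\label{lem:learner}
Some learner has expected excess error $O(d/n+\log n/\sqrt n)$ with respect to $\Hc$ on every distribution.
\end{lemma}

\begin{proof}
Let $U$ be the set of the first $m=\lfloor n/2\rfloor$ training examples. For $V\subseteq\Hc$, write $V_{x,y}=\{h\in V:h(x)=y\}$. A \emph{conflict} of $V$ is a pair $\{(x,y),(x,y')\}\subseteq U$ with $y\ne y'$ and with both $V_{x,y}$ and $V_{x,y'}$ nonempty. Let $\phi(V)$ be the number of conflicts.

The \emph{default label} of $V$ at $x$ maximizes $\phi(V_{x,y})$ over those $y$ for which $(x,y)\in U$ and $V_{x,y}\neq\emptyset$. Ties are broken in a fixed order. If there is no such $y$, the default label is $0$.

Let $C\subseteq U$ contain at most one example at each point. Define $f_C$ by starting from $V=\Hc$ and visiting $x=0,\dots,d$ in order.
\begin{itemize}
\item If $C$ contains an example $(x,y)$, set $f_C(x)=y$ and replace $V$ by $V_{x,y}$.
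\item Otherwise let $f_C(x)$ be the default label, and keep $V$.
\end{itemize}

Fix an optimal $h\in\Hc$. Build $C$ during this procedure by adding $(x,h(x))$ whenever it belongs to $U$ and the default label $y$ differs from $h(x)$. Then $h$ always remains in $V$, and $f_C(x)=h(x)$ whenever $(x,h(x))\in U$.

Consider one addition. Every conflict of $V_{x,y}$ or $V_{x,h(x)}$ is a conflict of $V$ at a point other than $x$. No conflict belongs to both, because $d_N=1$. Moreover, $V$ has a conflict at $x$ itself. By the choice of $y$,
\[
2\phi(V_{x,h(x)})+1\le\phi(V).
\]
Thus each addition at least halves $\phi+1$. Initially $\phi+1\le n^2$, so $|C|\le2\log_2n$.

Let $\mathcal F=\{f_C:|C|\le2\log_2n\}$. This family depends only on $U$, and $\ln|\mathcal F|=O(\log^2n)$. Put $q_x=\D(x,h(x))$. The expected excess error of the best member of $\mathcal F$ is at most
\[
\sum_{x=0}^dq_x(1-q_x)^m\le\frac{d+1}{m}.
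\]
The learner minimizes empirical error over $\mathcal F$ on the remaining examples. By Hoeffding's inequality, this adds $O(\log n/\sqrt n)$ to the expected excess error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts (i) and (ii) are Lemmas~\ref{lem:learner} and~\ref{lem:tradeoff}.

For (iii), let $\varepsilon=(d/n)^{2/3}/100$, and take $\D=\D_{h,p}$ from Lemma~\ref{lem:tradeoff}. If the excess error is at least $\varepsilon$, the claim follows from validity. Otherwise, since $d^2=10^6n^2\varepsilon^3$,
\[
\eCMI_\D(A)\ge\frac{10^6}{6144}\,n\varepsilon^2\ge16n(3\varepsilon)^2.
\]

Let $N_y$ count the training examples equal to $(0,y)$. Every classifier makes at least $\min\{N_0,N_1\}=N_1-(N_1-N_0)_+$ training errors. Since $p_0\ge\frac12$,
\[
\E(N_1-N_0)_+\le\E\,2^{N_1-N_0}=\Big(1+\frac14-\frac{p_0}2\Big)^n\le1.
\]
Hence $\her_\D(A)\ge\frac14-\frac1n$. By monotonicity and Lemma~\ref{lem:floor}(a),
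\[
\Psi\big(\her_\D(A),\eCMI_\D(A)\big)\ge\frac14-\frac1n+3\varepsilon\ge\frac14+\varepsilon.
\]
The last step uses $n\ge2^{17}>50^3$.
\end{proof}

Part (iii) also holds for bounds based on CMI or on input-output mutual information. These quantities are at least eCMI, and the proof of Lemma~\ref{lem:floor}(a) bounds them as well. It likewise holds for the smaller quantity $\sum_kI(L_k,L_{k+n};\sigma(k)\mid\sZ)$, because Lemma~\ref{lem:fisher} uses only the losses within each pair.

\section{General binary losses}\label{sec:general}

We now turn to the realizable case. An output will consist of a set of \emph{keys} and a set of \emph{holes}. It errs on every hole, and it errs on a constant fraction of the examples if the learner has not seen all its keys. The locations of the holes encode the keys.

One hole can encode about $\log(n/d)$ keys if they are taken from a densely sampled region. A learner with small error on all distributions must also handle sparsely sampled regions, where one hole encodes fewer keys. For these regions we use proportionally more holes. This leads to a hierarchy of levels.

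\subsection{The learning problem}

Let $J=2^b$ be the largest power of two not exceeding $\frac1{10}\ln(n/d)$. We choose $C$ so that $J\ge64$.

A \emph{tower} is a collection of disjoint sets of vertices, called \emph{windows}, arranged in levels $0,\dots,b$. A window of level $i$ has size $s_i$ and threshold $t_i$, where
\[
s_0=2J^2,\quad t_0=J^2,\qquad\text{and}\qquad s_i=2^{i+1}J,\quad t_i=J\quad(1\le i\le b).
\]
Level $b$ has a single window. For $0\le i<b$, an \emph{$i$-chunk} is a subset of size $J/2^i$ of a window of level $i+1$. Level $i$ has one window $V_c$ for each $i$-chunk $c$.

The logarithm of the number of windows in any level is at most
\[
\sum_{i=0}^{b-1}\ln\binom{2^{i+2}J}{J/2^i}\le J\sum_{i\ge0}2^{-i}\big(1+(2i+2)\ln2\big)\le8J.
\]
So a tower has at most $(b+1)\,2J^2e^{8J}\le e^{10J}\le n/d$ vertices. Put $N=4n$, and place $d$ disjoint towers in the vertex set $[N]$.

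A \emph{plan} for a tower has one of the following types.
\begin{itemize}
\item \emph{Type $-1$.} The keys are $t_0$ vertices of one window of level $0$. There are no holes.
\item \emph{Type $i$, for $0\le i<b$.} The keys are $J$ vertices of one window of level $i+1$. Split them in increasing order into $2^i$ chunks of equal size. For each of these chunks $c$, one vertex of $V_c$ is a hole.
\item \emph{Type $b$.} There are no keys. The holes are $J$ vertices of the window of level $b$.
\end{itemize}

An example is a pair $(v,r)\in[N]\times\{0,1\}^N$. An output specifies a key set $K$, a hole set $O$, and a row $r_a\in\{0,1\}^N$ for every $a\in K$. Its loss on $(v,r)$ is zero exactly when
\[
v\notin O\qquad\text{and}\qquad r_a(v)=r(a)\ \text{ for all }a\in K.
\]
This is the pairwise consistency check familiar from verifiable secret sharing.

Two kinds of outputs are allowed. A \emph{planned output} chooses one plan for each tower, takes the unions of their keys and holes, and has arbitrary rows. A \emph{concept} has $K=[N]$, $O=\emptyset$, and the rows of a symmetric binary matrix $G$. The class $\Hc$ consists of the concepts. The concept $G$ has zero loss exactly on the examples $(v,G_v)$, where $G_v$ is its $v$-th row.

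\subsection{Expected error rate}

\begin{lemma}\label{lem:honest}
This problem satisfies Theorem~\ref{thm:general}(i).
\end{lemma}

\begin{proof}
Call a window of level $j$ \emph{full} if it contains at least $t_j$ vertices of the training sample. The learner treats each tower as follows.
\begin{itemize}
\item If no window is full, it uses type $b$. The holes are a uniformly random $J$-subset of the unseen vertices of the top window.
\item Otherwise, let $i+1$ be the lowest level with a full window. It uses type $i$. The keys are the first $t_{i+1}$ seen vertices of the first full window of that level. Each hole is uniform among the unseen vertices of its window $V_c$.
\end{itemize}
Holes are always chosen in windows that are not full, so these choices are possible. The rows of the keys are copied from the sample. By symmetry of $G$, the output errs only on holes, and these are unseen.

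For any training sample, a fixed vertex of level $j$ is a hole with probability at most
\begin{equation}\label{eq:hole}
\frac1{J^2}\ \ (j=0),\qquad\frac1{2^jJ}\ \ (0<j<b),\qquad\frac1J\ \ (j=b).
\end{equation}
Each of these is at most $1/t_j$.

Fix a vertex set $T$ and a tower. For $v\in T$ in this tower, let $\pi(v)$ be the probability that $v$ is a hole when the seen vertices are $T\setminus\{v\}$. Let $i$ and $K$ be the type and keys that the learner chooses for this tower when it sees all of $T$.

If $K$ is nonempty, it consists of $t_{i+1}$ vertices of level $i+1$. So \eqref{eq:hole} gives $\sum_{v\in K}\pi(v)\le1$.

Removing a vertex $v\notin K$ changes neither $i$ nor $K$. Thus $\pi(v)$ can be positive only in the windows that receive holes, and each of these contains fewer than $t_i$ vertices of $T$. There are no such windows if $i=-1$, there are $2^i$ if $0\le i<b$, and there is one if $i=b$. In every case \eqref{eq:hole} gives $\sum_{v\notin K}\pi(v)\le1$.

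Now draw $m+1$ examples with vertex set $T$, and leave one out. It can be misclassified only if its vertex $v$ occurs once, in which case the learner sees $T\setminus\{v\}$. The leave-one-out error probabilities therefore sum to at most $2d$. Exchangeability, as in \cite{HLW94}, gives expected error at most $2d/(m+1)$.
\end{proof}

\subsection{eCMI of an arbitrary learner}

We use a form of the exponential inequality behind the fast-rate bound of \cite{SZ20}. Put $\alpha=\ln\frac32$ and $\beta=\ln2$.

\begin{lemma}\label{lem:dv}
Let $M$ be a discrete random variable, jointly distributed with $(\sZ,\sigma)$. Let $B\subseteq[2n]$ be determined by $(\sZ,M)$, and let $B_{\rm tr}$ and $B_{\rm gh}$ count its training and ghost indices. Then both $\E[\alpha B_{\rm tr}-\beta B_{\rm gh}]$ and $\E[\alpha B_{\rm gh}-\beta B_{\rm tr}]$ are at most $I(M;\sigma\mid\sZ)$.
\end{lemma}

\begin{proof}
Fix $B$ and redraw $\sigma$ uniformly. The mean of $\exp(\alpha B_{\rm tr}-\beta B_{\rm gh})$ is a product over the pairs. A pair with zero, one or two indices in $B$ contributes $1$, $\frac12(\frac32+\frac12)=1$ or $\frac34$, respectively. So the mean is at most one, and the Donsker--Varadhan inequality gives the first bound. The second is symmetric.
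\end{proof}

Taking $M=L$ and $B=\{k:L_k=1\}$ gives, for every learning problem,
\begin{equation}\label{eq:fast}
n\,\er_\D(A)\le2n\,\her_\D(A)+3\,\eCMI_\D(A).
\end{equation}

\begin{lemma}\label{lem:generallower}
For every learner $A$ for the problem above, some realizable $\D$ has $\eCMI_\D(A)+n\,\her_\D(A)\ge dJ/150$.
\end{lemma}

\begin{proof}
Draw a uniformly random symmetric matrix $G$, and let $\D_G$ be uniform on the $N$ examples $(v,G_v)$. Let $R$, $\hat R$ and $I$ be the averages over $G$ of $\er_{\D_G}(A)$, $\her_{\D_G}(A)$ and $\eCMI_{\D_G}(A)$.

Let $\mathcal E$ be the event that every key of the output occurs in the training sample. On $\mathcal E$ the output is planned, since $N>n$. On $\mathcal E$, call a plan \emph{active} if its type lies in $\{0,\dots,b-1\}$. Outside $\mathcal E$, no plan is active. Let $X$ be the number of active plans.

\emph{Step 1: an accurate learner has many active plans.}
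If $\mathcal E$ fails, choose an unseen key $a$. For each of the at least $3n$ unseen vertices $v$, the bit $G_{a,v}$ is uniform given the training sample and the output. The conditional expected error is then at least $\frac38$. Hence $\Pb(\mathcal E^c)\le8R/3$.

The holes of a plan of type $b$ have mass $J/(4n)$. So the expected number of such plans is at most $4nR/J$.

On $\mathcal E$, a plan of type $-1$ requires $J^2$ training examples in one window of level $0$. The number of training examples in such a window is binomial with mean $J^2/2$. By the Chernoff bound and a union bound, this happens in a given tower with probability at most $e^{8J-J^2/6}\le\frac14$.

Combining these three estimates and using $dJ\le n$,
\begin{equation}\label{eq:active}
\E X\ge\frac{3d}4-\frac{8dR}3-\frac{4nR}J\ge\frac{3d}4-\frac{7nR}J.
\end{equation}

\emph{Step 2: the loss vector nearly determines the visible holes.}
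Let $M\in\{0,1\}^{2n}$ mark the examples of $\sZ$ whose vertex is a hole of an active plan. Then $M\le L$ coordinatewise, so $M$ takes at most $2^{|L|}$ values given $L$. Therefore
\begin{equation}\label{eq:marks}
I(M;\sigma\mid\sZ,G)\le I+(\ln2)\,\E|L|\le I+n\hat R+nR.
\end{equation}

\emph{Step 3: the visible holes reveal training examples.}
Call a chunk $c$ \emph{revealed} if some marked example has its vertex in $V_c$. Let $B$ be the set of indices whose vertex lies in a revealed chunk. This set is determined by $(\sZ,M)$.

Condition on $G$, the training sample and the output. The ghost vertices remain independent and uniform. Only chunks of active plans can be revealed. These chunks are disjoint and have total size $JX$.

Let $c$ be one of them, and let $o\in V_c$ be its hole. The chunk is revealed exactly when $o$ occurs in the supersample. This has conditional probability
\[
q\ge1-(1-1/N)^n\ge1-e^{-1/4}\ge\tfrac15.
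\]
Every vertex of $c$ occurs in the training sample, so $c$ contributes at least $q|c|$ to the conditional mean of $B_{\rm tr}$. A given ghost vertex lies in $c$ with probability $|c|/N$. Since $o\notin c$, conditioning on this event does not increase the probability that $o$ occurs. So $c$ contributes at most $nq|c|/N=q|c|/4$ to the conditional mean of $B_{\rm gh}$.

Since $(\alpha-\beta/4)/5\ge\frac1{22}$, Lemma~\ref{lem:dv}, applied for each $G$, gives
\[
I(M;\sigma\mid\sZ,G)\ge\E[\alpha B_{\rm tr}-\beta B_{\rm gh}]\ge\frac{J\,\E X}{22}.
\]
Together with \eqref{eq:active}, \eqref{eq:marks} and \eqref{eq:fast}, this yields
\[
\frac{3dJ}{88}\le I+n\hat R+\frac{29}{22}\,nR\le5\,(I+n\hat R).
\]
Hence $I+n\hat R\ge dJ/150$, and some $G$ attains this bound.
\end{proof}

\subsection{The matching upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Part (i) is Lemma~\ref{lem:honest}. Since $J>\frac1{20}\ln(n/d)$, Lemma~\ref{lem:generallower} gives the inequality in (ii). The statement about valid bounds then follows from Lemma~\ref{lem:floor}(b).

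For the converse we use an entropy bound, as in \cite{HDMR21}. The learner in (i) has $\E|L|\le2d$. Let $h_e$ be the binary entropy function. By subadditivity of entropy and concavity of $h_e$,
\[
\eCMI_\D(A)\le H(L)\le2n\,h_e(d/n)=O(d\log(n/d)).
\]
Its training error is zero, which completes the proof.
\end{proof}

\section{Conclusions}

In realizable classification, eCMI recovers the minimax rate \cite{HW26}. We have shown that neither assumption can be dropped in general. With noise, multiclass classification exhibits a polynomial gap. With a general binary loss, realizable learning exhibits a gap of exactly logarithmic order in the worst case.

Our results concern bounds that depend on the learner through its expected training error and its eCMI. They do not exclude finer bounds, such as those that take a square root for each pair before averaging over the supersample. We also do not know whether $(d_{DS}/n)^{2/3}$ is the worst certified rate among classes of Natarajan dimension one, or whether some such class forces a rate as slow as $\sqrt{d_{DS}/n}$.

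\end{document}
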